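# Optimal Repair of the Kalman Filter Under Large Pointwise Maximal Leakage Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Gaussian release that is correlated with a Gaussian secret exceeds every pointwise maximal leakage (PML) budget with positive probability. We ask how much of the Kalman filter's accuracy must be given up to remove this failure when the estimator may be nonlinear and randomized. We consider stable linear Gaussian plants with controllable process noise and nonsingular measurement noise, and let the budget $\varepsilon$ tend to infinity. The least excess mean-square error is $e^{-\varepsilon/\rho_0+O(\log\varepsilon)}$, where $\rho_0>0$ is the largest canonical correlation between the Kalman estimates of the secret and of the released variable. If the eavesdropper uses all releases so far to infer the current secret, the least excess error is $e^{-\varepsilon/\rho_\infty+o(\varepsilon)}$, where $\rho_\infty>0$ correlates predictions of the secret with the past Kalman releases. For single releases, when the secret is a linear function of the released variable, we also find the exact asymptotic cost of reducing the failure probability by any fixed factor or to zero. In the latter case the formula contains the universal constant $2\pi^4/45$.

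**Keywords—** Privacy, Kalman Filter, Pointwise Maximal Leakage, Nonlinear Estimation, Canonical Correlation

## I. Introduction

A plant that reports state estimates to a remote user also informs anyone who listens to the channel. A listener who knows the model starts from the steady-state distribution, so the relevant question is how far the reports move that belief. Pointwise maximal leakage (PML) [3] measures this movement separately for each reported value.

Liu, Kawano and Cao [1] have studied PML for linear observers with additive Gaussian release noise. They have shown that the Kalman filter is the least private noiseless observer in their class when the secret is a linear function of the released variable. They have also designed gains and noise covariances that meet a budget $\varepsilon$ outside an event of probability $\delta$.

Such designs alter every estimate, although only rare estimates break a large budget. Moreover, they reach $\delta=0$ only by making the release independent of the secret. This suggests the question studied here: *how close to the Kalman filter can an estimator be if it never exceeds the budget?*

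*Literature Review:* Private filtering has been treated under differential privacy [4], Rényi differential privacy [5], and the eavesdropper's mean-square error [6]. The PML of jointly Gaussian variables has been computed in [2], on which the designs and the error bound of [1] rest. Post-processing of the Gaussian mechanism has been examined in [8], as an attack on the guarantee.

On finite alphabets, optimal PML mechanisms have been studied in [7]. The constructions closest to ours are privacy watchdogs [9]–[11], which publish safe symbols and merge the unsafe ones among themselves. Our estimators hide unsafe values among safe ones. Three further ideas are borrowed. Discarding outcomes of large information density is the smoothing step behind approximate max-information [12]. The canonical form of the Gaussian information density is classical [13]. Pooling states in pairs, and certifying optimality by transport duality, come from information design [14], [15].

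To our knowledge, the cost of PML privacy over all causal estimators of a linear Gaussian plant has not been determined at large budgets, even in the exponent.

*Contributions:* All results concern $\varepsilon\to\infty$ under Assumption 2.2, and all lower bounds cover nonlinear randomized estimators.

i) For single releases and $\delta=0$, we determine the least excess error up to a polynomial factor. Its exponent is the reciprocal of one canonical correlation.

ii) We determine the exponent when the current secret must be protected, with $\delta=0$, from the entire recorded past. The guarantee holds at all times with one fixed budget.

iii) For single releases, when the secret is a linear function of the released variable, we find the asymptotically exact tradeoff between $\delta$ and the excess error.

*Organization:* Section II states the problem. Section III gives lower bounds, and Section IV gives matching estimators. Section V contains examples, and Section VI concludes. Longer proofs are in the appendices.

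*Notation:* We write $x_{i:j}$ for $(x_i,\dots,x_j)$. A *whitening* of a centered Gaussian vector $Y$ is a standard Gaussian vector $u$ such that $u$ and $Y$ are linear functions of each other. For jointly Gaussian $Y,Y'$, the largest correlation between a linear form in $Y$ and one in $Y'$ is $\rho(Y,Y')$, taken as zero if either vector vanishes. The relation $f\lesssim g$ means $f=O(g)$. Implied constants never depend on time, the budget, or a truncation radius.

## II. Motivation and Problem Formulation

### A. Motivating Example

Take the scalar plant of [1], namely $x_{k+1}=0.8x_k+w_k$ and $y_k=x_k+v_k$ with unit noise variances. The state is both the secret and the variable to be estimated. Its variance is about $2.778$, and the Kalman error variance is about $0.578$. The Kalman estimate is $\sqrt S\,u$, with $S\approx2.200$ and $u\sim\mathcal N(0,1)$.

Releasing this estimate leaks about $0.785+u^2/2$ nats, so the budget $\varepsilon=5$ fails with probability about $0.0037$. By (5) below, every Gaussian release correlated with the state fails with probability above $0.0015$. A linear design with $\delta\le0.0015$ therefore has error at least $2.77$.

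Now clip $u$ to $[-b,b]$, where $b\approx2.47$ satisfies $\mathbb P(u>b)=e^{-5}$. Unclipped outputs leak less than $5$ nats. Each saturated output has probability $e^{-5}$ and so leaks at most $5$ nats. The overshoot beyond $b$ is stochastically smaller than an exponential variable of rate $b$, so the added error is at most $4Se^{-5}/b^2<0.01$. This estimator has $\delta=0$ and error below $0.59$.

### B. Problem Formulation

Consider the stationary plant

$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dv_k,\qquad k\in\mathbb Z,\tag{1}$$

driven by independent standard Gaussian white noises. The secret is $\zeta_k=Fx_k$, and the user wants $z_k=Hx_k$. Let $\hat x_k$ be the Kalman estimate $\mathbb E[x_k\mid y_i,\,i\le k]$, and put $S=\operatorname{Cov}(\hat x_k)$ and $P=\operatorname{Cov}(x_k-\hat x_k)$.

Let $\mathcal F_k$ be generated by $(y_i)_{i\le k}$ and a private random seed independent of the plant. An *estimator* is any sequence $(\hat z_k)_{k\ge0}$ adapted to $(\mathcal F_k)$. Its rule is public. By orthogonality, its excess error over the Kalman filter is

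$$\limsup_{k\to\infty}\mathbb E\|z_k-\hat z_k\|^2-\operatorname{tr}(HPH^\top)=\limsup_{k\to\infty}\mathbb E\|H\hat x_k-\hat z_k\|^2.\tag{2}$$

**Problem 2.1.** Find the least value of (2) among all estimators that meet a given PML requirement. ◁

### C. Standing Assumptions

The following conditions, taken from [1], hold throughout.

**Assumption 2.2.** The matrix $A$ is Schur stable, $(A,B)$ is controllable, $DD^\top\succ0$, and $F$ has full row rank. ◁

They imply $P\succ0$ [1, Lemma 3.1].

### D. Pointwise Maximal Leakage Privacy

The PML from $\zeta$ to an observation $Z$ is the random variable

$$\ell(\zeta\to Z)=\log\operatorname*{ess\,sup}_{\zeta'}\frac{f_{\zeta\mid Z}(\zeta'\mid Z)}{f_\zeta(\zeta')}.\tag{3}$$

**Definition 2.3.** Let $\Delta(\varepsilon,\delta)$ be the infimum of (2) over estimators satisfying

$$\mathbb P\big(\ell(\zeta_k\to\hat z_k)>\varepsilon\big)\le\delta\quad\text{for all }k\ge0.$$

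Let $\Delta_{\rm rec}(\varepsilon)$ be the infimum over estimators satisfying

$$\ell(\zeta_k\to\hat z_{0:k})\le\varepsilon\quad\text{almost surely, for all }k\ge0.$$ ◁

The first requirement is that of [1], with $\delta=0$ allowed. The second describes a recording eavesdropper. Neither concerns what later releases reveal about earlier secrets.

## III. Privacy Limitations of Causal Estimators

### A. Leakage of an Arbitrary Release

The leakage depends only on what the release says about the Kalman estimate of the secret.

**Lemma 3.1.** Fix $j\ge0$. Let $u$ be a whitening of $FA^j\hat x_k$, and put $\Gamma=\operatorname{Cov}(u\mid\zeta_{k+j})$ and $\iota=-\frac12\log\det\Gamma$. Then $0\prec\Gamma\preceq I$, and every $\mathcal F_k$-measurable $Z$ satisfies

$$e^{\ell(\zeta_{k+j}\to Z)}=\sup_\mu\mathbb E[J_\mu(u)\mid Z],\tag{4}$$

where

$$J_\mu(u)=\exp\Big(\iota+\tfrac12\|u\|^2-\tfrac12(u-\mu)^\top\Gamma^{-1}(u-\mu)\Big)$$

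is the density of $\mathcal N(\mu,\Gamma)$ relative to $\mathcal N(0,I)$.

*Proof:* Write $\zeta_{k+j}=Tu+e$. Here $T$ has full column rank, $e$ is independent of $\mathcal F_k$, and $\operatorname{Cov}(e)\succeq FPF^\top\succ0$. Hence $\Gamma=(I+T^\top\operatorname{Cov}(e)^{-1}T)^{-1}$.

By Bayes' rule, the ratio of posterior to prior density at $\zeta'$, given $\mathcal F_k$, is $J_\mu(u)$ with $\mu=\mathbb E[u\mid\zeta_{k+j}=\zeta']$. The linear map $\zeta'\mapsto\mu$ is onto. Averaging over the conditional law of $u$ given $Z$ gives the ratio in (3). This average is lower semicontinuous in $\zeta'$ by Fatou's lemma, so its essential supremum is its supremum. ∎

Unless stated otherwise, $u$, $\Gamma$ and $\iota$ refer to $j=0$.

For comparison, suppose $Z$ is jointly Gaussian with $\zeta_k$ and their cross-covariance has rank $l\ge1$. Then [2, Theorem 3.3] and [1, Lemma 3.2] give

$$\mathbb P\big(\ell(\zeta_k\to Z)>\varepsilon\big)=\mathbb P\Big(\chi^2_l>2\varepsilon-\log\frac{\det\operatorname{Cov}(\zeta_k)}{\det\operatorname{Cov}(\zeta_k\mid Z)}\Big),\tag{5}$$

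which is at least $\mathbb P(\chi_1^2>2\varepsilon)$.

### B. Lower Bounds on the Excess Error

Define

$$\rho_0=\rho(F\hat x_0,H\hat x_0),\qquad\rho_\infty=\sup_{j,T\ge0}\rho\big(FA^j\hat x_0,\,(H\hat x_i)_{-T\le i\le0}\big).\tag{6}$$

Thus $0\le\rho_0\le\rho_\infty\le1$. Explicitly, $\rho_0$ is the spectral norm of $(FSF^\top)^{\dagger/2}FSH^\top(HSH^\top)^{\dagger/2}$.

If $\rho_0=0$, the Kalman release is independent of the current secret, and $\Delta=0$. Likewise, $\rho_\infty=0$ gives $\Delta_{\rm rec}=0$.

**Theorem 3.2.** Suppose that Assumption 2.2 holds.

i) If $\rho_0>0$, there is a constant $c$ such that, for all large $\varepsilon$ and all $\delta\in[0,1]$,

$$\Delta(\varepsilon,\delta)+\delta\ge\varepsilon^{-c}e^{-\varepsilon/\rho_0}.$$

ii) If $\rho_\infty>0$, then $\Delta_{\rm rec}(\varepsilon)\ge e^{-\varepsilon/\rho_\infty-o(\varepsilon)}$ as $\varepsilon\to\infty$.

*Proof:* See Appendix A. ∎

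The predictions $FA^j\hat x_0$ enter (6) because a recorded release is still available when the secret of time $j$ has to be protected.

## IV. Design of Asymptotically Optimal Estimators

### A. Decoy Design for Single Releases

Let $\mathcal G$ be the eavesdropper's knowledge before the release, and let $\mathcal A$ be an acceptance event. The *decoy rule* releases $H\hat x_k$ on $\mathcal A$. Otherwise it releases a fresh sample from the conditional law of $H\hat x_k$ given $\mathcal G$ and $\mathcal A$. If $\mathbb P(\mathcal A\mid\mathcal G)=0$, it releases zero.

**Lemma 4.1.** Under the decoy rule, every $Y\ge0$ that does not involve the fresh randomness satisfies

$$\mathbb E[Y\mid\mathcal G,\hat z_k]\le\mathbb E[Y\mid\mathcal G]+\mathbb E[Y\mathbf 1_{\mathcal A}\mid\mathcal G,\hat z_k].$$

*Proof:* Condition on $\mathcal G$. The release has the same law on $\mathcal A$ and on $\mathcal A^c$, and on $\mathcal A^c$ it is independent of $Y$. Hence $\mathbb E[Y\mathbf 1_{\mathcal A^c}\mid\mathcal G,\hat z_k]=\mathbb E[Y\mathbf 1_{\mathcal A^c}\mid\mathcal G]$. ∎

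The next lemma explains the exponent.

**Lemma 4.2.** Let $X=(a,b)$ be standard Gaussian. Let $u$ be a standard Gaussian linear function of $X$ with $\rho(u,a)\le\rho\le1$. Let $J\ge0$ be a function of $u$ with $\mathbb EJ=1$ and $J\le c\,e^{\|X\|^2/2}$. Then, for every value of $a$,

$$\mathbb E[J\,\mathbf 1\{\|X\|\le M\}\mid a]\lesssim e^{\rho M^2/2},$$

with a constant depending only on $c$, $\rho$ and $\dim X$.

*Proof:* The case $\rho=1$ is immediate. Otherwise rotate $u$ and $a$ into canonical coordinates, with correlations $r_i\in[0,\rho]$. Put $\xi_i^\pm=(u_i\pm a_i)/\sqrt{2(1\pm r_i)}$. Then

$$\frac{f(u\mid a)}{f(u)}=\prod_i(1-r_i^2)^{-1/2}\exp\Big(\frac{r_i}{2}\big[(\xi_i^+)^2-(\xi_i^-)^2\big]\Big).$$

The $\xi_i^+$ are orthonormal linear forms in $X$. So $\|X\|\le M$ implies $\sum_i(\xi_i^+)^2\le M^2$, and on the latter set the ratio is $O(e^{\rho M^2/2})$. Integrate this bound against $J(u)f(u)\,du$. ∎

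**Theorem 4.3.** Suppose that Assumption 2.2 holds and $\rho_0>0$. As $\varepsilon\to\infty$,

$$\Delta(\varepsilon,0)=\exp\big(-\varepsilon/\rho_0+O(\log\varepsilon)\big).$$

This rate is attained by a decoy rule that uses only the current value $\hat x_k$.

*Proof:* See Appendix B. ∎

By (5), the Kalman release fails with probability $e^{-\varepsilon+o(\varepsilon)}$. When $\rho_0<1$, the decoy rule intervenes exponentially less often than that. Most of the offending values are still published unchanged. They become safe because the rule screens out the hidden values of $\hat x_k$ that would support extreme values of the secret.

### B. Design Against a Recording Eavesdropper

Repeating the decoy rule raises two difficulties. Acceptance decisions carry information about the unreleased part of the state. In addition, Lemma 4.1 adds a term to the posterior bound at every step. Neither effect changes the exponent given by the lower bound.

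**Theorem 4.4.** Suppose that Assumption 2.2 holds and $\rho_\infty>0$. For large $\varepsilon$, we have $\Delta_{\rm rec}(\varepsilon)\le\varepsilon^{O(1)}e^{-\varepsilon/\rho_\infty}$. Consequently,

$$\lim_{\varepsilon\to\infty}\frac{-\log\Delta_{\rm rec}(\varepsilon)}{\varepsilon}=\frac1{\rho_\infty}.$$

*Proof:* See Appendix C. ∎

At each time, this estimator publishes the exact Kalman estimate with probability at least $1-\varepsilon^{O(1)}e^{-\varepsilon/\rho_\infty}$. It uses conditional laws given the whole past, and we make no claim about its computational cost.

### C. Exact Tradeoff When $F=LH$

Suppose that $F=LH$ and $d:=\operatorname{rank}(FSF^\top)\ge1$, so that $\rho_0=\rho_\infty=1$. By (4), the Kalman release leaks $\iota+\|u\|^2/2$. Define

$$R^2=2(\varepsilon-\iota),\qquad t=\tfrac12(\|u\|^2-R^2),\qquad\delta_{\rm KF}=\mathbb P(\chi_d^2>R^2).$$

Thus $t$ is the amount by which the Kalman filter overshoots the budget, and $\delta_{\rm KF}$ is its failure probability. Near zero, $t$ has density close to $\delta_{\rm KF}e^{-t}$. Since $J_\mu\le e^{\varepsilon+t}$, a release is safe whenever the posterior mean of $e^t$ is at most one.

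We pool each overshoot with one undershoot. For $h>0$, let

$$\alpha=\frac{h}{1-e^{-h}},\qquad\beta=\frac{h}{e^h-1},\qquad t_+=-\log\beta,\qquad t_-=-\log\alpha.$$

As $h$ increases, $t_+$ and $t_-$ sweep the positive and negative half-lines. Direct calculation gives $t_+-t_-=\alpha-\beta=h$, together with $t_+'=(\alpha-1)/h$ and $t_-'=-(1-\beta)/h$. The measure $e^{-t}dt$ therefore puts masses $m_\pm\,dh$ on the two branches, where

$$m_+=\frac{\beta(\alpha-1)}h,\qquad m_-=\frac{\alpha(1-\beta)}h,\qquad m_++m_-=m_+e^{t_+}+m_-e^{t_-}=1.\tag{7}$$

Each pair is thus exactly on budget, and its variance is $m_+m_-h^2$. Pooling all pairs up to $\bar h$ leaves a fraction $\beta(\bar h)$ of the failures, at cost

$$\Psi(\beta(\bar h)):=\int_0^{\bar h}\alpha\beta(\alpha-1)(1-\beta)\,dh.\tag{8}$$

This defines a continuous decreasing function $\Psi$ on $[0,1]$.

To convert this cost to the units of $z_k$, take a whitening $U=(u,u')$ of $H\hat x_k$ whose first block is $u$. Write $H\hat x_k=GU$, and let $V$ be the leading $d\times d$ block of $(G^\top G)^{-1}$. For unit vectors $\vartheta\in\mathbb R^d$, put $\omega(\vartheta)=1/(\vartheta^\top V\vartheta)$. With $\vartheta$ uniform on the sphere and $\tau$ ranging over measurable functions, define

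$$\Phi(\theta)=\inf\big\{\mathbb E[\omega(\vartheta)\Psi(\tau(\vartheta))]:\ 0\le\tau\le1,\ \mathbb E\tau(\vartheta)\le\theta\big\}.$$

**Theorem 4.5.** Suppose that Assumption 2.2 holds, $F=LH$ and $d\ge1$. If $\varepsilon\to\infty$ and $\delta/\delta_{\rm KF}\to\theta\in[0,1)$, then

$$\Delta(\varepsilon,\delta)\sim\Phi(\theta)\,\frac{\delta_{\rm KF}}{2\varepsilon}.$$

In particular,

$$\Delta(\varepsilon,0)\sim\frac{2\pi^4}{45}\;\mathbb E[\omega(\vartheta)]\;\frac{\delta_{\rm KF}}{2\varepsilon}.$$

If $\omega$ is constant, as it is for $d=1$, then $\Phi=\omega\Psi$.

*Proof:* See Appendix D. ∎

Removing every failure thus costs less, in order of magnitude, than the probability of failure itself.

**Remark 4.6.** Let $F=H$ be a row vector. By (5), a Gaussian release correlated with the secret, with posterior variance $\sigma^2$, fails with probability $(1+o(1))\,\delta_{\rm KF}\sqrt{FPF^\top}/\sigma$. A linear design that halves the failure probability therefore has error at least $\min\{4FPF^\top,\operatorname{Var}\zeta_k\}-o(1)$. Pooling achieves the same reduction with error tending to $FPF^\top$. ◁

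## V. Examples

*Recording need not change the exponent.* Take two independent copies of the plant in Section II-A, with $F=[1\ \ 0]$ and $H=[\cos\psi\ \ \sin\psi]$. The component of $\hat x$ orthogonal to $H$ is independent of the whole Kalman stream, and $FA^j=0.8^jF$. Hence $\rho_0=\rho_\infty=|\cos\psi|$. For $\psi=\pi/3$, both costs are $e^{-2\varepsilon+O(\log\varepsilon)}$.

*Recording can create a cost.* Take

$$x^1_{k+1}=x^2_k+w^1_k,\qquad x^2_{k+1}=w^2_k,\qquad y_k=x_k+v_k,$$

with $\zeta_k=x_k^1$ and $z_k=x_k^2$. The Kalman release $y^2_k/2$ is independent of $\zeta_k$, so $\Delta=0$. However, $FA=H$ gives $\rho_\infty=1$, so $\Delta_{\rm rec}(\varepsilon)=e^{-\varepsilon+o(\varepsilon)}$. The terms with $j=0$ in (6) give only $\sqrt{5/14}$, so the predictions cannot be omitted.

## VI. Conclusion

For the plants of Assumption 2.2, we have shown that the Kalman filter can be made to respect a large PML budget almost surely at exponentially small cost. Canonical correlations give the optimal exponents, both for single releases and against a recording eavesdropper. For single releases with $F=LH$, pairwise pooling is optimal including the constant. Sharp constants in the remaining cases, and protection of past secrets from later releases, are left open.

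## Appendix A: Proof of Theorem 3.2

Work in the setting of Lemma 3.1 with any fixed $j$. Let $a\sim\mathcal N(0,1)$ be jointly Gaussian with $u$, with $\rho:=\rho(u,a)>0$. Suppose that $\ell(\zeta_{k+j}\to Z)\le\varepsilon$ outside probability $\delta$. We claim that, for large $\varepsilon$, every function $\hat a$ of $Z$ satisfies

$$\mathbb E(a-\hat a)^2+\delta\gtrsim\varepsilon^{-2-2/\rho}e^{-\varepsilon/\rho}.\tag{9}$$

Rotate $u$ so that $\operatorname{Cov}(u,a)=\rho e_1$. Put $m^2=(1+1/\rho)(\varepsilon+2\log\varepsilon)$ and

$$\mathcal B=\{u_1,a\in[m,m+1/m],\ \ |u_i|\le1\text{ for }i\ge2\}.$$

The probability $p$ of this event satisfies

$$m^{-2}e^{-m^2/(1+\rho)}\lesssim p\le e^{-m^2/2}.$$

This also holds for $\rho=1$, where $a=u_1$. On $\mathcal B$ we have $J_{me_1}(u)\gtrsim e^{m^2/2}$.

Suppose that $m^2\mathbb E(a-\hat a)^2+\delta\le p/2$. The event $\mathcal S=\{\ell\le\varepsilon,\ \hat a\ge m-1/m\}$ is determined by $Z$. Chebyshev's inequality gives

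$$\mathbb P(\mathcal B\cap\mathcal S)\ge p/2,\qquad\mathbb P(\mathcal S)\le\mathbb P(a\ge m-2/m)+p/2\lesssim e^{-m^2/2}.$$

By (4),

$$p\,e^{m^2/2}\lesssim\mathbb E[J_{me_1}\mathbf 1_{\mathcal S}]\le e^\varepsilon\,\mathbb P(\mathcal S)\lesssim e^{\varepsilon-m^2/2}.$$

Hence $e^{\rho m^2/(1+\rho)}\lesssim m^2e^\varepsilon$, that is, $\varepsilon^2\lesssim m^2$. This is false for large $\varepsilon$. The left side of (9) is therefore at least $p/(2m^2)$, which proves the claim.

For i), take $j=0$ and $Z=\hat z_k$. Let $a$ be the linear form in $H\hat x_k$ that attains $\rho_0$, and let $\hat a$ be the same form in $\hat z_k$.

For ii), fix $j$ and $T$ with a positive correlation in (6). Privacy at time $k+j$ implies $\ell(\zeta_{k+j}\to\hat z_{0:k})\le\varepsilon$ almost surely, by averaging conditional densities. Let $a$ be the maximizing form in $(H\hat x_i)_{k-T\le i\le k}$, and let $\hat a$ be the same form in $\hat z_{k-T:k}$. Apply (9) with $\delta=0$. Let $k\to\infty$, then $\varepsilon\to\infty$, and finally take the supremum over $j$ and $T$. ∎

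## Appendix B: Proof of Theorem 4.3

Let $X=(a,b)$ be a whitening of $\hat x_k$ whose first block whitens $H\hat x_k$. Use the decoy rule with trivial $\mathcal G$ and

$$\mathcal A=\{\|X\|\le M\}\cap\{\mathbb P(\|X\|\le M\mid a)\ge\tfrac12\}.$$

Markov's inequality gives $\mathbb P(\mathcal A^c)\le3\mathbb P(\|X\|>M)$.

On $\mathcal A$, Lemma 4.2 gives

$$\mathbb E[J_\mu\mid a,\mathbf 1_{\mathcal A}]\le2\,\mathbb E[J_\mu\mathbf 1\{\|X\|\le M\}\mid a]\lesssim e^{\rho_0M^2/2}.$$

The release is a function of $(a,\mathbf 1_{\mathcal A})$ and independent randomness. Lemmas 3.1 and 4.1 therefore yield $e^{\ell(\zeta_k\to\hat z_k)}\lesssim e^{\rho_0M^2/2}$. For large $\varepsilon$, the choice $M^2=2(\varepsilon-\log\varepsilon)/\rho_0$ meets the budget.

Every release has norm $O(M)$, so

$$\mathbb E\|H\hat x_k-\hat z_k\|^2\lesssim M^2\,\mathbb P(\mathcal A^c)+\mathbb E\big[\|X\|^2\mathbf 1\{\|X\|>M\}\big].\tag{10}$$

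The right side is at most $M^{O(1)}e^{-M^2/2}=\varepsilon^{O(1)}e^{-\varepsilon/\rho_0}$. Theorem 3.2 gives the matching lower bound. ∎

## Appendix C: Proof of Theorem 4.4

The proof has four parts: (i) we construct a Markov state, (ii) we define the acceptance events, (iii) we bound the leakage added at one step, and (iv) we show that these contributions do not accumulate. Throughout, $M$ is large.

**(i)** Let $\check x_k=\mathbb E[\hat x_k\mid H\hat x_i,\,i\le k]$. Let $a_k$ and $b_k$ be time-invariant whitenings of $\check x_k$ and $\hat x_k-\check x_k$, and put $X_k=(a_k,b_k)\sim\mathcal N(0,I)$.

The Kalman release $H\hat x_k=H\check x_k$ is a function of $a_k$, and $b_k$ is independent of $(a_i)_{i\le k}$. Since $a_0$ is a mean-square limit of linear functions of finite windows, $\rho(FA^j\hat x_0,a_0)\le\rho_\infty$ for every $j$.

The increment $\hat x_{k+1}-A\hat x_k$ is independent of $\mathcal F_k$. By orthogonal projection,

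$$\check x_{k+1}=A\check x_k+\check KH(\hat x_{k+1}-A\check x_k)$$

for a constant matrix $\check K$. Hence, for some matrix $\bar A$, the vector $X_{k+1}-\bar AX_k$ is Gaussian and independent of $\mathcal F_k$.

Stationarity gives $\|\bar A\|\le1$. Also $\bar A^j=\operatorname{Cov}(X_j,X_0)\to0$, because $X$ is a stationary linear function of white noise. Thus $\|\bar A^j\|\le c_0\gamma^j$ for some $c_0$ and $\gamma\in(0,1)$.

**(ii)** Define the $M$-Lipschitz functions

$$\chi_1(X)=\min\{1,\ [1+M(\|X\|-M)]_+\},\qquad\chi_0=1-\chi_1.$$

For $k\ge0$, draw a private flag $f_k\in\{0,1\}$ that equals one with probability $\chi_1(X_k)$, independently given the plant. Then $f_k=0$ implies $\|X_k\|\le M$, and

$$p_0:=\mathbb P(f_k=1)\le\mathbb P(\|X_k\|>M-1/M)\le M^{O(1)}e^{-M^2/2}.$$

Fix $k$ and put $N=\lceil M^3\rceil$. Let $f^{\rm old}=f_{0:k-N}$, which may be empty. Let $\mathcal Q$ be the event that all other flags up to time $k$ vanish.

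For $0\le i\le k$, write $X_i=X_i'+\Lambda_ib_k$ with $\Lambda_i=\operatorname{Cov}(X_i,b_k)$. Then $\|\Lambda_i\|\le c_0\gamma^{k-i}$, and $b_k$ is independent of $X'_{0:k}$. The first block of $X_i'$ is $a_i$. For each binary word $g$, set

$$q(g)=\mathbb P(f^{\rm old}=g,\ \mathcal Q\mid a_{0:k}),$$

$$\bar q(g)=\mathbb E\Big[\prod_{0\le i\le k-N}\ \max_{\|b\|\le M}\chi_{g_i}(X_i'+\Lambda_ib)\ \Big|\ a_{0:k}\Big].$$

Since $\mathcal Q$ forces $\|X_k\|\le M$,

$$\mathbb P(f^{\rm old}=g,\ \mathcal Q\mid a_{0:k},b_k)\le\bar q(g)\,\mathbf 1\{\|X_k\|\le M\}.\tag{11}$$

In particular, $q\le\bar q$. The Lipschitz bound gives

$$\sum_g\bar q(g)\le\prod_{0\le i\le k-N}\big(1+2M^2\|\Lambda_i\|\big)\le1+e^{-M^2}.$$

Accept on the event

$$\mathcal A_k=\mathcal Q\cap\{q(f^{\rm old})\ge\bar q(f^{\rm old})/2\}.$$

A word that fails this test has $q\le\bar q-q$. Therefore

$$\mathbb P(\mathcal A_k^c)\le\mathbb P(\mathcal Q^c)+\mathbb E\sum_g\big(\bar q(g)-q(g)\big)\le2Np_0+e^{-M^2}.\tag{12}$$

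Release by the decoy rule with $\mathcal G=\sigma(\hat z_{0:k-1})$. By (10) and (12), the excess error is at most $M^{O(1)}e^{-M^2/2}$ at every time.

**(iii)** Let $\mathcal H_k=\sigma(a_{0:k},f_{0:k})$, which contains $\mathcal A_k$. By (11) and Bayes' rule, on $\mathcal A_k$ the law of $b_k$ given $\mathcal H_k$ has density at most $2\cdot\mathbf 1\{\|(a_k,b)\|\le M\}$ relative to $\mathcal N(0,I)$.

Define the random measures

$$\Pi_k=\mathbb P(X_k\in\cdot\mid\hat z_{0:k}),\qquad\nu_k=\mathbb P(X_k\in\cdot\,,\ \mathcal A_k\mid\hat z_{0:k}).$$

For $k<0$, put $\Pi_k=\mathcal N(0,I)$ and $\nu_k=0$. Let $\mathcal TJ(X)=\mathbb E[J(X_1)\mid X_0=X]$. Lemma 4.1 gives, almost surely and for all $J\ge0$,

$$\Pi_k(J)\le\Pi_{k-1}(\mathcal TJ)+\nu_k(J).\tag{13}$$

Let $\mathcal J$ consist of the densities of $\mathcal N(\mu,\Xi)$ relative to $\mathcal N(0,I)$ on the space of $X$, where $\lambda_{\min}(\Gamma)I\preceq\Xi\preceq I$. It contains the functions $J_\mu(u)$ of Lemma 3.1. By time reversal, $\mathcal T$ maps the parameters $(\mu,\Xi)$ to

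$$\big(\bar A^\top\mu,\ I-\bar A^\top(I-\Xi)\bar A\big),$$

so it preserves $\mathcal J$. A member of $\mathcal J$ with mean parameter $\mu$ satisfies

$$J(X)\lesssim\exp\big(\mu^\top X-\tfrac12\|\mu\|^2\big)\le e^{\|X\|^2/2}.\tag{14}$$

For the functions of Lemma 3.1, $\mathcal T^jJ_\mu$ depends on $X_0$ only through $FA^j\hat x_0$. The releases $\hat z_{0:k}$ are functions of $\mathcal H_k$ and independent decoy randomness. Hence $\nu_k$ is an average of the measures $\mathbf 1_{\mathcal A_k}\mathbb P(X_k\in\cdot\mid\mathcal H_k)$. The density bound above and Lemma 4.2 now give

$$\nu_k(\mathcal T^jJ_\mu)\lesssim e^{\rho_\infty M^2/2}\qquad\text{for all }j,k,\mu.\tag{15}$$

**(iv)** Take any $J\in\mathcal J$, and let $\mu_j$ be the mean parameter of $\mathcal T^jJ$. Let $j_0$ be the first index with $\|\mu_{j_0}\|\le3M$, and put $j_1=j_0+\lceil M\rceil$. Then $\|\mu_{j_1}\|\le M^{-2}$.

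Each $\nu_i$ has mass at most one and is supported in the ball of radius $M$. For $j<j_0$, (14) gives $\mathcal T^jJ\lesssim e^{-\|\mu_j\|^2/6}$ on that ball. Moreover,

$$\|\mu_j\|\ge3Mc_0^{-1}\gamma^{-(j_0-1-j)},$$

so these bounds have sum $O(1)$. Iterating (13) $j_1$ times yields

$$\Pi_k(J)\le O(1)+\lceil M\rceil\sup_{i,j}\nu_i(\mathcal T^jJ)+\Pi_{k-j_1}(\mathcal T^{j_1}J).\tag{16}$$

We show by induction that $\Pi_k(J)\le e^{M^2}$ for all $J\in\mathcal J$. This is clear for $k<0$. Suppose it holds before time $k$. For each unit vector $e$, the function $\exp(e^\top X-\frac12)$ lies in $\mathcal J$. By (14) and Jensen's inequality,

$$\Pi_{k-j_1}(\mathcal T^{j_1}J)\lesssim\Pi_{k-j_1}\big(\exp(\mu_{j_1}^\top X)\big)\le\exp\big((M^2+\tfrac12)\|\mu_{j_1}\|\big)\lesssim1.$$

Then (14) and (16) give $\Pi_k(J)\lesssim Me^{M^2/2}$, with a constant independent of $k$ and $J$. For large $M$, this closes the induction.

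The last term of (16) is therefore always $O(1)$. Inserting (15) and using (4), we obtain

$$e^{\ell(\zeta_k\to\hat z_{0:k})}\lesssim Me^{\rho_\infty M^2/2}\qquad\text{for all }k.$$

For large $\varepsilon$, the choice $M^2=2(\varepsilon-\log\varepsilon)/\rho_\infty$ meets the budget and gives the stated error. Theorem 3.2 completes the proof. ∎

## Appendix D: Proof of Theorem 4.5

We proceed in four parts: (i) properties of $\Psi$, (ii) a dual certificate for the pairing, (iii) the lower bound, and (iv) the construction.

Write $\delta_*=\delta_{\rm KF}$ and note that $R^2\sim2\varepsilon$. The variables $t$ and $\vartheta=u/\|u\|$ are independent. The density of $t$ is

$$(1+o(1))\,\delta_*\,e^{-t}(1+2t/R^2)^{d/2-1},\qquad t>-R^2/2,\tag{17}$$

where the first factor does not depend on $t$.

**(i)** Differentiating (8) gives

$$\kappa(h):=-\Psi'(\beta(h))=h\alpha(1-\beta),$$

which increases continuously from $0$ to $\infty$. Hence $\Psi$ is convex, and Jensen's inequality gives $\Phi=\omega\Psi$ for constant $\omega$. Rescaling $\tau$ shows that $\Phi$ is continuous on $(0,1]$. It is also continuous at zero, because $\mathbb E\tau\to0$ forces $\Psi(\tau)\to\Psi(0)$ in probability.

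The integrand of (8) equals

$$\alpha\beta(\alpha+\beta)-\alpha\beta-(\alpha\beta)^2=\sum_{n\ge1}\Big(n^2h^3-nh^2-\frac{n^3-n}{6}h^4\Big)e^{-nh}.$$

Termwise integration gives $\Psi(0)=4\sum_nn^{-4}=2\pi^4/45$.

**(ii)** The following lemma certifies the pairing.

**Lemma D.1.** For each $\bar h>0$, there are bounded measurable functions $\phi\le\kappa(\bar h)$ and $\lambda\ge0$ on $\mathbb R$, both vanishing on a left half-line, such that

$$\phi(t)\le(t-\hat t)^2+\lambda(\hat t)(e^t-1)\qquad\text{for all }t,\hat t\in\mathbb R,\tag{18}$$

$$\int\phi(t)e^{-t}\,dt=\Psi(\beta(\bar h))+\beta(\bar h)\kappa(\bar h).\tag{19}$$

*Proof:* For $s,t>0$, put $c(s,t)=(s+t)^2/(e^t-e^{-s})$. With $\alpha$ and $\beta$ evaluated at $h=s+t$,

$$\partial_sc=\frac{c\,(2-\beta)}h\in(0,2e^s],\qquad\partial_s\partial_tc=-\frac{2c\,(\alpha-1)(1-\beta)}{h^2}<0.$$

Let $T$ be the increasing map that sends $-t_-(h)$ to $t_+(h)$. Put $\bar s=-t_-(\bar h)$ and $\bar t=t_+(\bar h)$, and define

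$$p(s)=\int_{\min(s,\bar s)}^{\bar s}(\partial_sc)(\sigma,T(\sigma))\,d\sigma,\qquad q(t)=\inf_{s>0}\,[c(s,t)+p(s)].$$

By the signs of the two derivatives, for $t\le\bar t$ the infimum is attained at $s=T^{-1}(t)$. The function $(e^t-1)q(t)$ is an infimum of increasing functions, so it is nondecreasing. Its value at $\bar t$ is $\kappa(\bar h)$.

Set $\phi(0)=0$ and, for $s,t>0$,

$$\phi(-s)=-(1-e^{-s})p(s),\qquad\phi(t)=\min\{(e^t-1)q(t),\ \kappa(\bar h)\}.$$

Define

$$\lambda(\hat t)=\sup_{t>0}\frac{[\phi(t)-(t-\hat t)^2]_+}{e^t-1}.$$

Both functions are bounded, since $p$ is bounded and $q$ is bounded on $(0,\bar t]$. They vanish below $-\bar s$ and $-\sqrt{\kappa(\bar h)}$, respectively.

For $t\ge0$, (18) holds by definition. For $s,t>0$, the Cauchy–Schwarz inequality gives

$$c(s,t)\le\frac{(t-\hat t)^2}{e^t-1}+\frac{(s+\hat t)^2}{1-e^{-s}}.$$

Hence $\lambda(\hat t)\le p(s)+(s+\hat t)^2/(1-e^{-s})$, which is (18) at $-s$.

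Finally, let $h\le\bar h$. Then

$$m_+(e^{t_+}-1)=m_-(1-e^{t_-})=\frac{(\alpha-1)(1-\beta)}h,$$

and $q(t_+)-p(-t_-)=c(-t_-,t_+)=h\alpha\beta$. So $m_+\phi(t_+)+m_-\phi(t_-)$ is the integrand of (8). The range $t>\bar t$ contributes $\beta(\bar h)\kappa(\bar h)$, which proves (19). ∎

**(iii)** By monotonicity in $\delta$ and continuity of $\Phi$, we may assume $\theta>0$. Take a positive step function $\underline\omega\le\omega$ on the sphere, with finitely many cells whose boundaries are null sets. Choose $\eta>0$ so that the function $\bar h$ defined by $\underline\omega(\vartheta)\kappa(\bar h(\vartheta))=\eta$ satisfies $\mathbb E\beta(\bar h(\vartheta))=\theta$.

Let $\phi_\vartheta$ and $\lambda_\vartheta$ be $\underline\omega(\vartheta)$ times the functions of Lemma D.1 for $\bar h(\vartheta)$. They all vanish on some half-line $(-\infty,-t_0]$, and $\phi_\vartheta\le\eta$. By (17) and (19),

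$$\mathbb E\phi_\vartheta(t)=\delta_*\big(\mathbb E[\underline\omega\,\Psi(\beta(\bar h))]+\eta\theta+o(1)\big).\tag{20}$$

Let $Z$ be an $(\varepsilon,\delta)$-private release at any time, and put $\mathcal E=\mathbb E\|GU-Z\|^2$. We may assume $\mathcal E=O(\delta_*/R^2)$. Let $\hat U=(\hat u,\hat u')=G^\dagger Z$, so that $\|G(U-\hat U)\|\le\|GU-Z\|$. Define $\hat t$ and $\hat\vartheta$ from $\hat u$ as $t$ and $\vartheta$ were defined from $u$, with $\hat\vartheta$ arbitrary if $\hat u=0$. Put

$$\mathcal S=\{\ell(\zeta_k\to Z)\le\varepsilon\},\qquad\mathcal B=\{\|u-\hat u\|\le R^{-1/2},\ \|u\|\le R+1\}.$$

Chebyshev's inequality and (17) give $\mathbb P(\mathcal B^c)=o(\delta_*)$ and

$$\mathbb P(\hat t>-t_0)\le\mathbb P(t>-t_0-1)+\mathbb P(\|u-\hat u\|\ge1/R)=O(\delta_*).$$

By (18),

$$\phi_{\hat\vartheta}(t)\le\omega(\hat\vartheta)(t-\hat t)^2+\lambda_{\hat\vartheta}(\hat t)(e^t-1).\tag{21}$$

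We integrate its three terms over $\mathcal S\cap\mathcal B$.

*The quadratic term.* With $\bar u=(u+\hat u)/2$, we have $t-\hat t=\bar u^\top(u-\hat u)$. Hence

$$(t-\hat t)^2\le\bar u^\top V\bar u\;\|G(U-\hat U)\|^2.$$

On $\mathcal B$, we have $\omega(\hat\vartheta)\,\bar u^\top V\bar u\le(R+O(1))^2$. This term therefore contributes at most $(1+o(1))R^2\mathcal E$.

*The multiplier term.* Taking $\mu=\hat u$ in (4) gives $\mathbb E[e^t\mathbf 1_{\mathcal B}\mid Z]\le1+O(1/R)$ on $\mathcal S$. The multiplier is a bounded nonnegative function of $Z$. Its contribution is at most a constant times

$$R^{-1}\mathbb P(\hat t>-t_0)+\mathbb P(\mathcal B^c)=o(\delta_*).$$

*The left side.* On $\mathcal B$, the values $\phi_{\hat\vartheta}(t)$ and $\phi_\vartheta(t)$ can differ only if $t>-t_0$ and $\vartheta$ lies within $o(1)$ of a cell boundary. By independence, this has probability $o(\delta_*)$. The left side therefore contributes at least $\mathbb E\phi_\vartheta(t)-\eta\delta-o(\delta_*)$.

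Combining these estimates with (20) gives

$$\frac{R^2\mathcal E}{\delta_*}\ge\Phi(\theta)-\Psi(0)\|\omega-\underline\omega\|_\infty-o(1).$$

Refining $\underline\omega$ proves the lower bound.

**(iv)** Consider the vector field

$$\mathsf v(U)=\frac{1}{u^\top Vu}\,(G^\top G)^{-1}\begin{bmatrix}u\\0\end{bmatrix}.$$

Along its flow, $t$ increases at unit speed, and $\|G\mathsf v\|^2=\omega(\vartheta)/\|u\|^2$. Let $U(U_0,t)$ be the flow started at $U_0=(R\vartheta_0,u_0')$. The *tube* is the set of these points with $\|u_0'\|\le\sqrt R$ and $|t|\le5\log R$. On the tube,

$$\|\mathsf v\|=O(R^{-1}),\qquad\operatorname{div}\mathsf v=O(R^{-2}),\qquad U^\top\mathsf v=1+O(R^{-1/2}).$$

Liouville's formula and (17) at $t=0$ show that, uniformly on the tube, the Gaussian measure equals

$$(1+o(1))\,\delta_*\,e^{-t}\,dt\;\sigma(dU_0).\tag{22}$$

Here $\sigma$ is the product of the uniform law of $\vartheta_0$ and the standard Gaussian law of $u_0'$.

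Fix a measurable $\tau$ with values in $[0,1]$, and define $\bar h$ by $\beta(\bar h(\vartheta))=\max\{\tau(\vartheta),R^{-5}\}$. Since $\alpha\beta\le1$, we have $|t_-|\le t_+$, so every pair with $h<\bar h$ lies in the tube. Release $G\hat U$, where $\hat U$ is defined as follows.

- If $U=U(U_0,t_\pm(h))$ lies in the tube and $h<\bar h(\vartheta_0)$, set $\hat U=U(U_0,\,m_+t_++m_-t_-)$.
- If $U$ lies in the set $\mathcal R$ of points outside the tube with $t>0$, draw $\hat U$ independently from $\mathcal N(0,I)$ conditioned on $\mathcal C=\{\|u\|\le R/2\}$.
- Otherwise set $\hat U=U$.

*Privacy.* By (7) and Jensen's inequality, pooled outputs have $\hat t\le0$. Outputs with $\hat t>0$ therefore come only from unpooled points of the tube. By (22), their probability is at most $(1+o(1))\,\delta_*\mathbb E\tau$, and it is zero if $\tau=0$.

For the remaining outputs, first give the observer a finer label: $(U_0,h)$ for a pooled point, and $\hat U$ otherwise. For a pooled label, (7) and (22) bound the conditional mean of $J_\mu$ by $(1+o(1))e^\varepsilon$. For an exact output outside $\mathcal C$, it is at most $e^\varepsilon$. For an output in $\mathcal C$, it is at most

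$$J_\mu(\hat u)+\frac{\mathbb E[J_\mu\mathbf 1_{\mathcal R}]}{\mathbb P(\mathcal C)}\le e^{\iota+R^2/8}+2\le e^\varepsilon.$$

The release is a function of the label and determines the event $\{\hat t\le0\}$. Averaging over labels shows that the leakage is at most $\varepsilon+o(1)$ on this event.

*Error.* By (7), (8) and (22), pooling costs at most

$$(1+o(1))\,\delta_*R^{-2}\,\mathbb E[\omega\Psi(\tau)].$$

A point of $\mathcal R$ has either $t>5\log R$, or $t>0$ and $\|u'\|>\sqrt R/2$. The cost on $\mathcal R$ is therefore at most a constant times

$$\mathbb E[(1+\|U\|^2)\mathbf 1_{\mathcal R}]=O(\delta_*R^{-3}).$$

Finally, fix $\varepsilon'>0$. Run the construction with budget $\varepsilon-\varepsilon'$ and with $\mathbb E\tau\le e^{-2\varepsilon'}\theta$. The shift multiplies $\delta_*$ by $e^{\varepsilon'}+o(1)$, so the estimator is $(\varepsilon,\delta)$-private for large $\varepsilon$. Hence

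$$\limsup\frac{2\varepsilon\,\Delta(\varepsilon,\delta)}{\delta_{\rm KF}}\le e^{\varepsilon'}\,\Phi(e^{-2\varepsilon'}\theta).$$

Letting $\varepsilon'\to0$ completes the proof. ∎
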